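# Online Unrelated Machine Load Balancing with Slightly Wrong Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xian (2021) showed that two predicted vectors over the machines suffice to build a near-optimal fractional assignment online on $m$ unrelated machines. We ask how much of this survives when the prediction is computed from a forecast whose processing times are each correct to within a factor $e^\delta$, for $\delta\in(0,1]$. The jobs arrive unlabelled and in adversarial order.

First, for stateless rules such as theirs, the best competitive ratio for the maximum load is $\Theta(e^{2\sqrt{\delta\ln m}})$. Second, for any fixed $\delta$, no prediction computed from the forecast gives a constant ratio for makespan. Even with the whole forecast in hand, every randomized algorithm has ratio at least $2^{2^{(1-o(1))\log^* n}}$ on $n$ jobs. This holds for integral schedules and for the fractional makespan of Li and Xian, which also charges the largest processing time used. Finally, for that fractional objective, we give an exponential-time algorithm with the matching ratio $2^{2^{(1+o(1))\log^* n}}$.

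## 1. Introduction

A learning augmented algorithm computes a prediction from past data and applies it to a new instance. The new instance is rarely an exact copy of what the data suggested. A useful prediction should therefore work on every instance close to the one it was made for.

We study this requirement for online load balancing on unrelated machines. There are $m$ machines, and $n$ jobs arrive one at a time. Job $j$ reveals its processing time $p_{i,j}$ on each machine $i$ and must be assigned at once. The objective is the makespan. Without predictions, the optimal competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

For restricted assignment, Lattanzi et al. (2020) showed that one predicted weight per machine yields a $(1+\epsilon)$-approximate fractional assignment. Li and Xian (2021) extended this to unrelated machines, using a dual vector $\beta$ and a weight vector $w$. Their rule keeps the machines on which $p_{i,j}\beta_i$ is within a factor $1+\epsilon$ of its minimum, and splits the job among them in proportion to $w$. They also gave asymptotically optimal online rounding algorithms.

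**Robustness to Changes in the Instance** Lavastida et al. (2020) proved that the weights for restricted assignment are *instance-robust*: the fractional ratio degrades in proportion to the relative change in the job sizes of each type. On unrelated machines, the natural counterpart allows a small relative error in every $p_{i,j}$.

The rule of Li and Xian can fail badly under such errors. Give each machine a unit volume of tiny jobs that are $(1+\epsilon)e^\delta$ times slower on every other machine. Constant vectors $\beta$ and $w$ then produce the optimum. If machine 1 turns out to be $e^\delta$ times faster, it receives half of every other machine's jobs, and its load exceeds $(m-1)/2$. We determine how far a different rule, or a different prediction, can repair this.

### 1.1. Our Results

The algorithm receives a *forecast*, which is a multiset of jobs. An adversary changes each processing time by a factor of at most $e^\delta$ and orders the jobs. The algorithm is not told which forecast job an arrival came from. A lower bound in this model applies to every prediction computed from the forecast, whatever its size.

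**A Tight Bound for Stateless Rules** A rule is stateless if it splits each job without looking at earlier arrivals. The best stateless ratio for the maximum load is $\Theta(e^{2\sqrt{\delta\ln m}})$, with absolute constants (Theorem 2.1). A constant ratio is thus possible exactly when $\delta=O(1/\log m)$. For a fixed error, every stateless rule is asymptotically worse than the classical algorithm that uses no prediction.

**A Lower Bound for All Predictions** Our main result is that memory does not restore a constant ratio. For every fixed $\delta>0$, every algorithm has makespan ratio at least $2^{2^{(1-o(1))\log^* n}}$ (Theorem 2.2). So the instance robustness known for restricted assignment does not extend to entrywise errors on unrelated machines. The proof uses jobs as large as the optimum. We claim no lower bound for algorithms with memory when all jobs are tiny.

**A Matching Fractional Algorithm** For fractional makespan, an algorithm given the forecast can achieve $2^{2^{(1+o(1))\log^* n}}$ (Theorem 2.3). The optimal ratio is therefore unbounded, yet it grows more slowly than every fixed iterate of the logarithm. The algorithm solves a linear program of exponential size.

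### 1.2. Related Work

Cohen and Panigrahi (2023) replaced the two vectors of Li and Xian by one, allocating in proportion to $w_i p_{i,j}^{-\alpha}$. They also gave tight bounds for errors in the predicted *parameters*, whereas our errors are in the individual jobs. Our stateless upper bound adapts their rule by letting the exponent vary. Faw et al. (2026) obtain near-optimal allocations from random samples when jobs are small, so their errors are stochastic. For the present model we know of no earlier superconstant lower bound, and no upper bound for fixed $\delta$ better than $O(\log m)$.

The iterated logarithm enters through a relative of the interior point problem from differential privacy. Our lower bound borrows the common-prefix recursion of Bun et al. (2015) and combines it with the nested halving of Azar et al. (1995). Their recursion adds one sample per exponentiation. Ours doubles the number of distinct processing times, which leads to the double exponential.

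Our upper bound begins with minimax duality and the conditional law of a dual witness, as in Kesselheim et al. (2026). It then repeatedly replaces a position by a scale, an idea found in Cole and Vishkin (1986), Beimel et al. (2013) and Bun et al. (2015). Here that idea has to work on a tree of possible futures.

## 2. Preliminaries and Formal Statements of Our Results

### 2.1. Problem Definition and Notations

Let $M$ be the set of machines. A job is a vector in $(0,\infty]^M$ with at least one finite entry. For a fractional assignment $x$, define
$$\mathrm{load}(x)=\max_i\sum_j p_{i,j}x_{i,j},\qquad \mathrm{mspn}(x)=\max\Big\{\mathrm{load}(x),\ \max_{x_{i,j}>0}p_{i,j}\Big\}.$$
The second quantity is the fractional makespan of Li and Xian. For integral $x$ it is the usual makespan. Let $\mathrm{LP}$ and $T^*$ be the minima of the two quantities, and let $\mathrm{OPT}$ be the integral optimum. Then $\mathrm{LP}\le T^*\le\mathrm{OPT}$.

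Throughout, $\delta\in(0,1]$ and $\log$ has base 2. We write $\log^* n$ for the number of logarithms needed to bring $n$ down to at most 1.

### 2.2. Forecasts and Perturbations

A *$\delta$-perturbation* of a forecast $\{\hat p_j\}$ replaces each $\hat p_j$ by a job $p_j$ with $e^{-\delta}\hat p_j\le p_j\le e^{\delta}\hat p_j$ coordinatewise, and orders the results arbitrarily. This changes each of the three optima by a factor of at most $e^\delta$.

The algorithm knows $\delta$ and the forecast, and sees only the vector of each arriving job. It is *stateless* if its split of a job is a function of that vector alone. The function may depend on $\delta$ and the forecast. In the theorems, all optima refer to the instance that actually arrives.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all $m$ and $\delta$.*

*(a) There is a forecast on $m$ machines for which every stateless algorithm has $\mathrm{load}(x)\ge c\,e^{2\sqrt{\delta\ln m}}\cdot\mathrm{LP}$ on some $\delta$-perturbation.*

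*(b) For every forecast on $m$ machines, some stateless algorithm has $\mathrm{load}(x)\le C e^{2\sqrt{\delta\ln m}}\cdot\mathrm{LP}$ on all $\delta$-perturbations. It needs only one predicted number per machine.*

**Theorem 2.2.** *Fix $\delta$. For every large $n$ there are a forecast with at most $n$ jobs and at most $n$ machines, and a distribution over its $\delta$-perturbations, such that every randomized fractional online algorithm has*
$$\mathrm{mspn}(x)\ge 2^{2^{(1-o(1))\log^* n}}\cdot\mathrm{OPT}$$
*with probability at least $1/2$.*

**Theorem 2.3.** *For every forecast with $n\ge2$ jobs, there is a deterministic fractional online algorithm that, on every $\delta$-perturbation, achieves*
$$\mathrm{mspn}(x)\le \exp\big(O(2^{\log^* n}\log^* n)\big)\cdot T^*.$$

The randomized rounding of Li and Xian turns this assignment into an integral one, losing a further factor $O(\log\log m/\log\log\log m)$ with high probability.

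**Organization** Sections 3, 4 and 5 prove Theorems 2.1, 2.2 and 2.3 respectively. They can be read independently.

## 3. $\Theta(e^{2\sqrt{\delta\ln m}})$-Competitive Stateless Rules: Proof of Theorem 2.1

### 3.1. The Lower Bound

Let $s=\sqrt{\delta\ln m}$. We may assume $s\ge3$, since every ratio is at least 1. Put $D=\lfloor (s-1)/\delta\rfloor-1$, so that $\delta D\ge s-3$ and $\delta(D+1)\le s-1$. Define a distribution $P$ on $\{0,\dots,D\}$ by
$$P(a+1)=e^{2\delta(D-a)}P(a).\tag{1}$$
Then $P(D)\ge 1/(D+1)$ and $P(0)=e^{-\delta D(D+1)}P(D)$. Since $\delta D(D+1)\le (s-1)^2/\delta\le\ln m-2(D+1)$, we get
$$mP(0)\ge e^{2(D+1)}/(D+1)\ge 2D.$$

For each $\ell\in\{0,\dots,D\}^M$, the forecast has $\lfloor N\prod_iP(\ell_i)\rfloor$ copies of the job $\hat p(\ell)=\frac mN(e^{2\delta\ell_i})_i$. Here $N$ is large. We ignore the floors, whose effect on any load tends to 0 uniformly as $N\to\infty$. Below, the coordinates of $\ell$ are independent with law $P$.

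Splitting each forecast job evenly among its fastest machines gives every machine the load
$$\mathbb E\min_i e^{2\delta\ell_i}\le 1+e^{2\delta D}e^{-mP(0)}\le2.$$
So every perturbation has $\mathrm{LP}\le2e^\delta$.

Fix a stateless rule, and let $x(\ell)$ be its split of the job $e^\delta\hat p(\ell)$. Choose a machine $i$ with $\mathbb E\,x_i(\ell)\ge1/m$, and let $f(a)=\mathbb E[x_i(\ell)\mid \ell_i=a]$.

If $P(D)f(D)\ge\frac1{2m}$, multiply all processing times by $e^\delta$. Machine $i$ gets load at least $me^{\delta+2\delta D}P(D)f(D)\ge e^{\delta+2\delta D}/2$.

Otherwise $\sum_{a<D}P(a)f(a)\ge\frac1{2m}$. In every job with $\ell_i\ge1$, multiply coordinate $i$ by $e^{-\delta}$ and the other coordinates by $e^\delta$. The result is $e^\delta\hat p(\ell')$, where $\ell'$ is $\ell$ with $\ell_i$ lowered by one. By (1), machine $i$ gets load at least
$$me^\delta\sum_{a<D}P(a+1)e^{2\delta a}f(a)=me^{\delta+2\delta D}\sum_{a<D}P(a)f(a)\ge e^{\delta+2\delta D}/2.$$

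In both cases the ratio is at least $e^{2s-6}/5$ for large $N$. This proves (a).

### 3.2. The Upper Bound

Let $r=2\sqrt{\delta\ln(2m)}$ and
$$\psi(t)=\exp\left(\frac{\max\{r-t,0\}^2-r^2}{4\delta}\right).$$
The function $\psi$ is strictly decreasing up to $r$, has $\psi(0)=1$, and equals $\frac1{2m}$ on $[r,\infty]$.

Given $\beta\in\mathbb R_{>0}^M$ and a job $p$, set $s_i=\ln(\beta_ip_i)-\tau$, where $\tau$ is the unique number for which $\sum_i\psi(s_i)=1$. Our rule is
$$x_i=2\psi(s_i)-1/m.$$
Every $s_i$ is nonnegative, so $e^\tau\le\min_i\beta_ip_i$.

If each $\ln(\beta_ip_i)$ moves by at most $\delta$, then so does $\tau$, by monotonicity. Hence each $s_i$ moves by at most $2\delta$. A perturbation of $\hat p_j$ therefore adds at most $e^\delta y_{i,j}$ to machine $i$, where
$$y_{i,j}=\hat p_{i,j}\big(2\psi(s_i-2\delta)-1/m\big)$$
and $s_i$ is computed from $\hat p_j$. We have $y_{i,j}=0$ when $s_i\ge r+2\delta$, including by convention when $\hat p_{i,j}=\infty$.

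For $s\le r$ we have $\psi(s-2\delta)=e^{r-s+\delta}\psi(s)$. For $r<s<r+2\delta$ we have $\psi(s-2\delta)\le e^\delta\psi(s)\le e^{r-s+3\delta}\psi(s)$. Thus
$$\sum_i\beta_iy_{i,j}\le 2e^{\tau+r+3\delta}\sum_i\psi(s_i)\le2e^{r+3\delta}\min_i\beta_i\hat p_{i,j}.\tag{2}$$

Let $Y_i(\beta)=\sum_jy_{i,j}$, which is continuous in $\beta$. Let $\Delta=\{\beta:\sum_i\beta_i=1,\ \beta_i\ge\frac1{2m}\}$. By Brouwer's theorem, some $\beta\in\Delta$ is the projection of $\beta+Y(\beta)$ onto $\Delta$. For this $\beta$ we have $\langle\beta',Y\rangle\le\langle\beta,Y\rangle$ for all $\beta'\in\Delta$, and hence $\max_iY_i\le2\langle\beta,Y\rangle$.

By weak duality, $\sum_j\min_i\beta_i\hat p_{i,j}$ is at most the LP value of the forecast. With (2), the ratio is at most $4e^{r+5\delta}$. Since $r\le2\sqrt{\delta\ln m}+2$, this proves (b). □

## 4. A $2^{2^{(1-o(1))\log^* n}}$ Lower Bound: Proof of Theorem 2.2

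The adversary of Azar et al. confines jobs to smaller and smaller random sets of machines. We need a single forecast that can be perturbed into every run of such an adversary. We first build the required combinatorial object by recursion.

### 4.1. Systems of Profiles

A *$(d,k)$-profile* is a nondecreasing function $f:\{0,\dots,d\}\to\{0,\dots,k\}$ with $f(0)=0$ and $f(d)=k$. Let $a(f)$ be the first point where $f>0$, and $b(f)$ the first point where $f=k$. The *span* of $f$ is $[a(f),b(f)]$.

A *$(d,k,R)$-system of size $N$* consists of multisets $\mu,\nu$ of $(d,k)$-profiles with $|\mu|=N$ and $|\nu|=RN$. For each $\ell\in[d]$, we require an injection
$$\iota_\ell:\{f\in\nu:\ell\text{ lies in the span of }f\}\to\mu\quad\text{with}\quad\|\iota_\ell(f)-f\|_\infty\le1.$$
Copies in a multiset count as distinct members. The multiset $\mu$ will give the forecast, and $\nu$ will give the arrivals.

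For every $d$ there is a $(d,1,d)$-system of size 1. Let $\nu$ consist of all $d$ profiles, whose spans are distinct single points, and let $\mu$ consist of any one of them.

For $c,y\in\{0,1\}^d$, let $\mathrm{lcp}(c,y)$ be the length of their longest common prefix. Define $f_c(y)=f(\mathrm{lcp}(c,y))$. The function $f_c$ depends only on $f$ and the first $b(f)$ bits of $c$.

**Lemma 4.1.** *Fix a system and $\omega\in\{0,1\}^d$. There is an at most two-to-one map*
$$\{(c,f)\in\{0,1\}^d\times\nu:\mathrm{lcp}(c,\omega)\ge a(f)\}\to\{0,1\}^d\times\mu$$
*such that $(c,f)\mapsto(c',g)$ implies $f_c=f_{c'}$ and $\|f-g\|_\infty\le1$.*

*Proof.* If $\mathrm{lcp}(c,\omega)\le b(f)$, let $c'=c$. Otherwise obtain $c'$ by flipping bit $b(f)+1$ of $c$. In both cases $f_c=f_{c'}$, and $\ell=\mathrm{lcp}(c',\omega)$ lies in the span of $f$. Put $g=\iota_\ell(f)$. The pair $(c',g)$ determines $\ell$, hence $f$, and then leaves at most two choices for $c$. □

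**Lemma 4.2.** *A $(d,k,R)$-system of size $N$ yields a $(2^d,2k,R/2)$-system of size $2^{d+1}N$.*

*Proof.* Identify $\{0,1\}^d$ with $[2^d]$ in lexicographic order. For $r\in[k]$, the set $I_r=\{y:f_c(y)\ge r\}$ is an interval containing $c$. Define
$$\Phi_{c,f}(t)=|\{r:\min I_r\le t\}|+|\{r:\max I_r\le t\}|.$$
This is a $(2^d,2k)$-profile that depends only on $f_c$. Its span is $I_1=\{y:\mathrm{lcp}(c,y)\ge a(f)\}$.

It equals $f_c(t)$ for $1\le t<c$, and $2k-f_c(t+1)$ for $c\le t<2^d$. Therefore $\|\Phi_{c,f}-\Phi_{c,g}\|_\infty\le\|f-g\|_\infty$.

Let $\nu'$ contain $\Phi_{c,f}$ once for each $c$ and each $f\in\nu$. Let $\mu'$ contain $\Phi_{c,g}$ twice for each $c$ and each $g\in\mu$. For a position $\omega\in[2^d]$, Lemma 4.1 provides the required injection. □

Fix $h\ge1$ and let $k=2^h$. Start from the $(d_0,1,d_0)$-system with $d_0=2^{2k+h+2}$, and apply Lemma 4.2 $h$ times. We obtain a $(d,k,R)$-system with $R=4^{k+1}$ and $\log^*d\le h+\log^*h+O(1)$. Its size satisfies $N\le d^2$ by induction, because $2t^2\le2^t$ for $t\ge7$.

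### 4.2. The Instance

For each $y\in\{0,1\}^d$, create a group of $2N$ machines. The job $(c,f)$ takes time $e^{\delta(k-f_c(y))}$ on each machine of group $y$.

The forecast has two copies of $(c,g)$ for every $c$ and every $g\in\mu$. Each such job takes time 1 in group $c$, so the forecast has integral optimum 1. The number of jobs and the number of machines both equal $2N2^d\le4^d$. We can keep this at most $n$ with $h=\log^*n-\log^*\log^*n-O(1)$.

The adversary draws $\omega\in\{0,1\}^d$ uniformly. In round $\ell=1,\dots,d$, it releases, in a fixed order, every job $(c,f)$ with $f\in\nu$, $a(f)=\ell$ and $\mathrm{lcp}(c,\omega)\ge\ell$. By Lemma 4.1, the jobs of all rounds are perturbations of distinct forecast jobs. The unused forecast jobs arrive last, unchanged. The sequence is thus a $\delta$-perturbation, and $\mathrm{OPT}\le e^\delta$.

*Proof of Theorem 2.2.* Let $T=e^{\delta(k-1)}$, so that $T\le R/4$. Let $E_\ell$ be the event that the algorithm has $\mathrm{mspn}\le T$ after round $\ell$. Let $X_\ell$ be the total fraction of round-$\ell$ jobs placed in group $\omega$ if $E_\ell$ holds, and 0 otherwise. The events $E_\ell$ are nested and all processing times are at least 1, so $\sum_\ell X_\ell\le2NT$.

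Let $\nu_\ell$ be the number of $f\in\nu$ with $a(f)=\ell$. Round $\ell$ has $2^{d-\ell}\nu_\ell$ jobs. Each takes time $e^{\delta k}>T$ outside the $2^{d-\ell}$ groups that share the first $\ell$ bits of $\omega$. On $E_\ell$, these jobs are therefore placed entirely inside those groups.

The first $\ell$ rounds depend only on the first $\ell$ bits of $\omega$. Given these bits and the algorithm's coins, $\omega$ is uniform among those groups. Hence $\mathbb E X_\ell=\nu_\ell\Pr[E_\ell]$. Summing over $\ell$ gives $RN\Pr[E_d]\le2NT$, so $\Pr[E_d]\le1/2$.

When $E_d$ fails, the ratio exceeds $e^{\delta(2^h-2)}=2^{2^{(1-o(1))\log^*n}}$. □

## 5. $2^{2^{(1+o(1))\log^* n}}$-Competitive Fractional Algorithm: Proof of Theorem 2.3

Let $V$ be a finite tree of depth at most $n$ with root $o$. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$, and let $V_v=\{u:v\preceq u\}$.

A *subflow* is a function $z:V\to\mathbb R_{\ge0}$ whose value at each node is at least the sum of its values at the children. Sums and minima of subflows are subflows. The sum of a subflow $z$ over an antichain in $V_v$ is at most $z(v)$.

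Throughout this section, $Q$ is a finite set with a reflexive symmetric relation $\sim$. The integer $L\ge3$ is fixed in Section 5.3 and satisfies $L=O(2^{\log^*n}\log^*n)$. We set $k=4L+3$. The theorem follows from the next lemma.

**Lemma 5.1.** *For $q\in Q$, let $z_q^0,\dots,z_q^k$ be positive subflows with $z_{q'}^{t+1}\le z_q^t$ whenever $q\sim q'$. There are functions $a_q:V\to\mathbb R_{\ge0}$ such that, for all $q$ and $v$,*
$$\sum_{u\in V_v}a_q(u)\ge z_q^k(v)\qquad\text{and}\qquad\sum_{u\in V}\max_{q'\sim q}a_{q'}(u)\le2^{O(L)}z_q^0(o).$$

### 5.1. Reduction to Subflows

*Proof of Theorem 2.3.* Scale so that the forecast has an optimal assignment $x^*$ with $\mathrm{mspn}(x^*)=1$. Round each arriving processing time up to a power of two, and put $\lambda=2e^\delta$. Only finitely many rounded sequences can occur. Let $V$ be the tree of their prefixes, and let $q(v)$ be the last job of the prefix $v$.

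Let $Q$ contain the forecast jobs and the rounded jobs. Write $q\sim q'$ if they agree coordinatewise within a factor $\lambda$. Every $q\in Q$ has a coordinate that is at most $\lambda$.

For each $v\ne o$, the algorithm chooses in advance a distribution on $\{i:q_i(v)\le\lambda^{k+1}\}$. It chooses these to minimize the largest load over all leaves $\sigma$ and machines $i$. By LP duality, the optimal value is
$$\max_\pi\sum_{v\ne o}\min\{q_i(v)\pi_i(v):q_i(v)\le\lambda^{k+1}\}.\tag{3}$$
Here $\pi$ is a distribution on pairs $(\sigma,i)$, and $\pi_i(v)=\sum_{\sigma\succeq v}\pi(\sigma,i)$.

By continuity, it suffices to bound the sum in (3) for positive $\pi$. Define
$$z_q^t(v)=\lambda^{-t}\min\{q_i\pi_i(v):q_i\le\lambda^{t+1}\}.$$
These subflows satisfy the hypothesis of Lemma 5.1. The jobs on any path from the root are related by $\sim$ to distinct forecast jobs. So the sum in (3) equals
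$$\lambda^k\sum_{v\neq o}z^k_{q(v)}(v)\le\lambda^k\sum_u\sum_{o\ne v\preceq u}a_{q(v)}(u)\le\lambda^k\sum_j\sum_u\max_{q\sim\hat p_j}a_q(u)\le2^{O(L)}\sum_jz^0_{\hat p_j}(o).$$
The last sum is at most $\sum_{i,j}x^*_{i,j}\hat p_{i,j}\pi_i(o)\le1$. Thus $\mathrm{mspn}(x)\le2^{O(L)}$, while the arriving instance has $T^*\ge e^{-\delta}$. □

### 5.2. From Interlacing to Multiplicative Errors

In Lemma 5.1, related subflows may differ by arbitrarily large factors. We reduce to the case of a bounded factor and a small additive error.

**Lemma 5.2.** *Let $F\ge2$. Let $y_q>0$ and $\rho_q\ge0$ be subflows with*
$$y_{q'}\le Fy_q+\min\{\rho_q,\rho_{q'}\}\quad\text{whenever }q\sim q'.\tag{4}$$
*There are functions $b_{q,v}\ge0$, supported on $V_v$, such that:*

1. *$b_{q,u}\le b_{q,v}$ whenever $v\preceq u$;*
2. *$\sum_ub_{q,v}(u)\ge y_q(v)$ whenever $\rho_q(v)\le F^{-L}y_q(v)$;*
3. *$\sum_u\max_{q'\sim q}b_{q',v}(u)\le F^Ly_q(v)$ for all $q$ and $v$.*

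*Proof of Lemma 5.1.* For $F\in\{2,4,8,\dots\}$ and $t\in\{1,2L+2\}$, put
$$y_q=\sum_{i=0}^{2L}F^{i-2L}z_q^{t+1+i},\qquad\rho_q=F^{-2L}z_q^t.$$
If $q\sim q'$, the term $i=0$ of $y_{q'}$ is at most $\min\{\rho_q,\rho_{q'}\}$. Each later term is at most $F$ times the preceding term of $y_q$. So (4) holds, and Lemma 5.2 gives functions $b^{F,t}_{q,v}$. Note that $z_q^k\le y_q\le2z_q^1$.

We give each pair $(q,v)$ a *class* $(F,t,\gamma)$. Let $\Gamma=z_q^1(v)/z_q^k(v)\ge1$.

- Take the least $F$ with $\Gamma\le F^{2L}$. Then $\Gamma\ge(F/2)^{2L}$.
- Take $t$ with $z_q^t(v)/z_q^{t+2L+1}(v)\le F^L$. This is possible because the two candidate ratios have product $\Gamma$. It ensures $\rho_q(v)\le F^{-L}y_q(v)$.
- Let $\gamma$ be the least integer power of two with $\gamma y_q(v)\ge z_q^k(v)$.

Since $F^{-2L}/2\le\gamma\le1$, each $F$ occurs in $O(L\log F)$ classes. Define
$$a_q=\sum_{(F,t,\gamma)}\gamma\cdot\max\{b^{F,t}_{q,v}:(q,v)\text{ has class }(F,t,\gamma)\},$$
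where the maximum is pointwise and an empty maximum is 0. Property 2 gives the first inequality of the lemma.

For the second, fix $q$ and a class. Let $Z$ be the antichain of minimal nodes $v$ such that $(q',v)$ has this class for some $q'\sim q$. By properties 1 and 3, the class contributes at most $\gamma F^L\sum_{v\in Z}y_q(v)$. For $v\in Z$ with witness $q'$,
$$\gamma y_q(v)\le2F\gamma y_{q'}(v)\le4Fz_{q'}^k(v)\le4F(F/2)^{-2L}z_{q'}^1(v)\le4F(F/2)^{-2L}z_q^0(v).$$
The contribution is therefore at most $4^{L+1}F^{1-L}z_q^0(o)$. Summing over all classes gives $2^{O(L)}z_q^0(o)$. □

### 5.3. Ladders: Proof of Lemma 5.2

The *$q$-walk* moves from a node $v$ to its child $u$ with probability $y_q(u)/y_q(v)$, and stops with the remaining probability. Our aim is to mark nodes so that the walk has a fair chance of meeting its own marks, yet meets few marks of all $q'\sim q$ together.

Call $\varphi\ge0$ *$q$-excessive* if $\varphi y_q$ is a subflow. Constants and $\xi_q:=\rho_q/y_q$ are $q$-excessive, and the property is closed under sums and minima. For such $\varphi$, summing over the first nodes where $\varphi\ge a$ gives
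$$\Pr[\text{the $q$-walk from $v$ meets }\{\varphi\ge a\}]\le\varphi(v)/a.\tag{5}$$

For $\varphi:V\to[0,1]$, define the Snell envelope
$$\mathcal E_q\varphi(v)=\max_{Z}\sum_{u\in Z}\frac{y_q(u)}{y_q(v)}\varphi(u),$$
where $Z$ ranges over antichains in $V_v$. It is $q$-excessive and monotone in $\varphi$, and it lies between $\varphi$ and 1. For any $a>0$, it is at most $a$ plus the probability of meeting $\{\varphi\ge a\}$.

Two numbers are *$(A,\varepsilon)$-close* if each is at most $A$ times the other plus $\varepsilon$. For functions, closeness is pointwise.

**Claim 5.3.** *Let $q\sim q'$ and $1\le A\le B$. If $\varphi,\varphi':V\to[0,1]$ are $(A,B\xi_q)$-close, then $\mathcal E_q\varphi$ and $\mathcal E_{q'}\varphi'$ are $(2F^2A,4F^2B\xi_q)$-close.*

*Proof.* There is nothing to prove at $v$ if $\xi_q(v)>1/2$. Otherwise, (4) shows that $y_q(v)$ and $y_{q'}(v)$ are within a factor $2F$. At every node, (4) also gives
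$$y_q\varphi\le AFy_{q'}\varphi'+2B\rho_q,\qquad y_{q'}\varphi'\le AFy_q\varphi+2FB\rho_q.$$
Sum each inequality over an optimal antichain in $V_v$, on which $\rho_q$ sums to at most $\rho_q(v)$. Then divide by $y_q(v)$ and $y_{q'}(v)$ respectively. □

**Parameters** Let $K_0=n+1$ and $K_{l+1}=\lceil\log K_l\rceil+1$. Let $h$ be the first index with $K_h\le3$, so $h\le\log^*n+O(1)$. Set $A_l=(4F^2)^{l+1}$ and $\Lambda=A_h$, and define
$$\theta_h=\frac1{2\Lambda},\qquad\theta_l=\frac{\theta_{l+1}^2}{16\Lambda},\qquad\alpha_l=\frac{\theta_{l+1}}{8\Lambda},$$
$$B_0=4F^2,\qquad B_{l+1}=\frac{8F^2B_l}{\alpha_l},\qquad\eta_0=\frac{\theta_0}{B_h},\qquad\eta_{l+1}=\frac{\eta_l\theta_{l+1}}4.$$
For $l<h$ we have
$$B_l\eta_l\le\theta_l\le\frac1{64\Lambda^3}.\tag{6}$$
Since $\theta_l=16\Lambda(32\Lambda^2)^{-2^{h-l}}$, we have $\log(1/\eta_h)=O(2^h\log\Lambda)$. We can therefore fix $L=O((h+1)2^h)$, independent of $F$, such that $F^L\ge12F\cdot8^h/\eta_h$.

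**Definition of a Ladder** A *ladder of level $l$* assigns to each $q$ functions $G_r^q,H_r^q:V\to[0,1]$ for $0\le r\le K_l$, and sets $C_r(q,v)\subseteq V_v$ for $0\le r<K_l$. The sets satisfy $C_r(q,u)\subseteq C_r(q,v)$ for $v\preceq u$. We omit $q$ when it is clear. A label $r<K_l$ is *usable* at $v$ if $G_r(v)\ge\theta_l$ and $H_{r+1}(v)\ge\theta_l$. We require four properties.

- **(P1)** $G_r$ and $H_r$ are $q$-excessive. $G_r$ is nonincreasing in $r$ and $H_r$ is nondecreasing in $r$. Also $\max\{G_r,H_r\}=1$ and $H_0=G_{K_l}=0$.
- **(P2)** If $q\sim q'$, then $G_r^q$ and $G_r^{q'}$ are $(A_l,B_l\xi_q)$-close, and so are $H_r^q$ and $H_r^{q'}$.
- **(P3)** If $r$ is usable at $v$ and $\xi_q(v)\le\eta_l$, then the $q$-walk from $v$ meets $C_r(q,v)$ with probability at least $\eta_l$.
- **(P4)** For each $r$, the $q$-walk from any $v$ visits at most $8^l$ nodes of $\bigcup_{q'\sim q}C_r(q',v)$ in expectation.

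At level 0, let $G_r=\mathcal E_q\mathbf 1[\text{depth}\ge r]$ and $H_r=\mathbf 1[\text{depth}<r]$. Let $C_r(q,v)$ be the set of nodes of depth $r$ in $V_v$. Then $G_r(v)$ is the probability of reaching depth at least $r$. Properties (P1), (P3) and (P4) are immediate, and (P2) is Claim 5.3 with $A=B=1$.

**Lemma 5.4.** *For $l<h$, a ladder of level $l$ yields a ladder of level $l+1$.*

*Proof.* Write $\theta,\alpha,\eta$ for $\theta_l,\alpha_l,\eta_l$, and put $\theta'=\theta_{l+1}$ and $\tau=1/(4\Lambda)$. Thus $\alpha\theta'=2\theta$ and $2\alpha/\theta'=\tau$. Let $S=\lceil\log K_l\rceil$. Pad the ladder by setting $G_r=0$, $H_r=1$ and $C_r=\emptyset$ for $K_l\le r\le2^S$.

**Construction** A *block of scale $s$* is an interval $I=[b,b']\subseteq[0,2^S]$ whose ends are consecutive multiples of $2^s$. Its *labels* are $b$, $b'$ and, if $s\ge1$, its midpoint. Put
$$W_I=H_b+G_{b'},\qquad U_s=\min_{I\text{ of scale }s}W_I.$$
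These functions are excessive. Moreover, $U_s$ is nonincreasing in $s$, and $U_S=0$.

The new labels are the scales. For $0\le r\le S$ and $s=S-r$, let
$$\varphi_r=\frac{\alpha}{\max\{\alpha,U_s\}},\qquad G'_r=\mathcal E_q\varphi_r,\qquad H'_r=\min\{1,U_s/\alpha\}.$$
Set $G'_{S+1}=0$ and $H'_{S+1}=1$.

Fix $r$ and $s=S-r$. A block $I$ of scale $s$ is *$q$-active* at $u$ if $W_I(u)\le\tau$ and $\xi_q(u)\le\eta$. A node $u$ with parent $u^-$ is a *$q$-jump* if $U_s(u^-)>\tau$, $U_s(u)<2\theta$, and $\xi_q\le\eta$ at both nodes. The set $C'_r(q,v)$ is the union of:

- the $q$-jumps in $V_v\setminus\{v\}$;
- the sets $C_a(q,u)$, where $u\in V_v$ and $a$ is a label of a block that is $q$-active at $u$.

These sets are nested as required. Property (P1) follows from the definitions, because at each node $\varphi_r=1$ or $H'_r=1$.

**Proof of (P2)** For $q\sim q'$, the two versions of $W_I$ are $(A_l,2B_l\xi_q)$-close, and so are the two versions of $U_s$. This gives (P2) for $H'_r$.

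Where $2B_l\xi_q\le\alpha$, the two versions of $\max\{\alpha,U_s\}$ are within a factor $A_l+1$. Hence the two versions of $\varphi_r$ are $(2A_l,2B_l\xi_q/\alpha)$-close there. Elsewhere this closeness is trivial. Claim 5.3 now gives (P2) for $G'_r$.

**Proof of (P3)** We first show the following.

> (∗) If $I=[b,b']$ is active at $u$, and either $s=0$ or $U_{s-1}(u)\ge2\theta$, then some label of $I$ is usable at $u$ in the old ladder.

All values here are taken at $u$. Since $W_I<1$, we have $G_b=H_{b'}=1$. If $s=0$, this makes $b$ usable. Otherwise the midpoint $c$ satisfies $H_b+G_c\ge2\theta$ and $H_c+G_{b'}\ge2\theta$. If $G_c<\theta$, then $H_b>\theta$ and $b$ is usable. If $H_c<\theta$, then $G_{b'}>\theta$ and $b'$ is usable. In the remaining case $c$ is usable. This proves (∗).

Now suppose that $r$ is usable at $v$ in the new ladder and that $\xi_q(v)\le\eta\theta'/4$. Since $G'_r(v)\ge\theta'$, the walk meets $\{\varphi_r\ge\theta'/2\}\subseteq\{U_s\le\tau\}$ with probability at least $\theta'/2$. By (5), it meets $\{\xi_q>\eta\}$ with probability at most $\theta'/4$.

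So, with probability at least $\theta'/4$, the walk reaches a first node $u$ with $U_s(u)\le\tau$, and $\xi_q\le\eta$ on the whole path from $v$ to $u$. Some block is active at $u$. There are three cases.

- If $u=v$, then $H'_{r+1}(v)\ge\theta'$ gives $s=0$ or $U_{s-1}(u)\ge2\theta$. So (∗) applies.
- If $u\ne v$ and $U_s(u)\ge2\theta$, then (∗) applies because $U_s$ is nonincreasing in $s$.
- Otherwise $u$ is a jump, and it belongs to $C'_r(q,v)$.

In the first two cases, the old (P3) shows that the walk goes on to meet $C'_r(q,v)$ with probability at least $\eta$. The overall probability is at least $\eta\theta'/4=\eta_{l+1}$.

**Proof of (P4)** Let $q'\sim q$. Apply the old (P2) with $q$ and $q'$ exchanged, together with (6). At any node where $\xi_{q'}\le\eta$, the two versions of $W_I$ are $(\Lambda,2\theta)$-close, and so are the two versions of $U_s$.

At a $q'$-jump $u$ we therefore have
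$$U_s^q(u^-)\ge\frac{\tau-2\theta}{\Lambda}\ge\frac1{8\Lambda^2},\qquad U_s^q(u)\le4\Lambda\theta\le\frac1{16\Lambda^2}.$$
These bounds do not depend on $q'$. By (5), after the $q$-walk visits a jump of any $q'\sim q$, it visits another with probability at most $1/2$. So it visits at most 2 jumps in expectation.

Say that a block $I$ is *seen* at $u$ if it is $q'$-active there for some $q'\sim q$. Then $W_I^q(u)\le\Lambda\tau+2\theta\le1/2$.

Two distinct blocks $[b,b']$ and $[c,c']$ of scale $s$ cannot both have $W^q<1$ at one node. Indeed, if $b'\le c$, this would give $G_c\le G_{b'}<1$ and $H_c<1$, contrary to (P1). So once $I$ is seen, a different block can be seen only at a node where $W_I^q\ge1$. By (5), this happens with probability at most $1/2$. Hence the walk sees at most 2 distinct blocks in expectation.

Suppose the walk first sees $I$ at $u$. By nestedness, every node that $I$ contributes on this walk lies in $\bigcup_{q'\sim q}C_a(q',u)$ for one of its at most three labels $a$. By the old (P4), there are at most $3\cdot8^l$ such visits in expectation. The total is at most $2+6\cdot8^l\le8^{l+1}$. □

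*Proof of Lemma 5.2.* Take a ladder of level $h$, which has at most three labels. Define
$$Z(q,v)=\Big\{u\in\bigcup_rC_r(q,v):\xi_q(u)\le\tfrac12\Big\},\qquad b_{q,v}=\frac2{\eta_h}\,y_q\,\mathbf 1_{Z(q,v)}.$$
Property 1 follows from nestedness.

Some label is usable at every $v$. Indeed, if $r$ is least with $H_{r+1}(v)=1$, then $H_r(v)<1$ and so $G_r(v)=1$.

Suppose $\xi_q(v)\le F^{-L}\le\eta_h/4$. By (P3) and (5), the walk from $v$ meets $Z(q,v)$ with probability at least $\eta_h-2\xi_q(v)\ge\eta_h/2$. This probability is at most $\sum_{u\in Z(q,v)}y_q(u)/y_q(v)$, which gives property 2.

Finally, let $q'\sim q$ and $u\in Z(q',v)$. Then $\rho_{q'}(u)\le y_{q'}(u)/2$, so (4) gives $y_{q'}(u)\le2Fy_q(u)$. By (P4),
$$\sum_u\max_{q'\sim q}b_{q',v}(u)\le\frac2{\eta_h}\cdot2F\cdot3\cdot8^h\,y_q(v)\le F^Ly_q(v).$$
This is property 3, and it completes the proof of Theorem 2.3. □
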